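\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cond}{cond}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Optimal Activation Functions for Isotropically Initialized Networks\\ in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the choice of activation functions can accelerate the linearized training of a network with a rotation-invariant initialization. We consider regression and linear PDEs with a polynomially stable least-squares loss, on a Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, that contains the origin. The networks may have any width, depth and activations, provided their tangent features are smooth with derivative bounds $\eps^{-o(1)}$. For bandlimited solutions, the least number of gradient steps that gives worst-case expected error $\eps$ is
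\[
\exp\Big((2\log\tau+o(1))\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big).
\]
The constant $\tau$ depends only on $\Omega$. It equals $\sqrt d+\sqrt{d-1}$ for a centered cube, and it equals $1$ only for a centered ball. One hidden layer of neuron-wise Gegenbauer activations attains the optimum. For analytic solutions and $\tau>1$, the number of steps or the derivative bound must be at least $\eps^{-c}$. This obstruction disappears if we add identity layers whose neuron-wise scales are calibrated on samples from $\Omega$. In exact arithmetic, polylogarithmic width, depth, sample size and number of steps then suffice with high probability.
\end{abstract}

\section{Introduction}

Neural networks (NNs) offer a mesh-free way to represent functions and to solve partial differential equations (PDEs). Small networks can approximate analytic solutions with exponential accuracy, but gradient methods rarely find such approximations. A common response is to change the activation function. Liang, Lyu, Wang and Yang \cite{RAF} introduced reproducing activation functions (RAFs), in which each neuron applies its own combination $\sum_j\alpha_j\gamma_j(\beta_jx)$ of basic functions. They observed that RAFs improve the condition number of the neural tangent kernel (NTK), and they left the optimal choice of basic functions open.

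We solve this design problem for linearized training with an isotropic initialization, such as independent Gaussian weights. The answer is governed by the shape of the domain. Scale $\Omega$ so that it just fits in the unit ball $B$, let $\Pi_k$ be the real polynomials of degree at most $k$, and write $\|\cdot\|_A$ for the maximum norm on a set $A$. Put
\begin{equation}\label{eq:g}
g_k=\max_{0\ne p\in\Pi_k}\frac{\|p\|_B}{\|p\|_\Omega},\qquad \tau=\lim_{k\to\infty}g_k^{1/k}.
\end{equation}
Up to powers of $k$, the cost of learning $\Pi_k$ to high precision with the best activation functions turns out to be $g_k^2$.

The reason is that an isotropic network treats all rotated copies of $\Omega$ alike. If training is very accurate on each copy, the norm of the trained parameters hardly changes as the copy turns. However, there is a polynomial that has size $1/g_k$ on one copy and size $1$ on another. Its parameters must then be large even where the data are small, and gradient descent needs many steps to produce them.

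\textbf{Contribution.} The results concern linear problems on Lipschitz domains that contain the origin, in a fixed dimension $d\ge2$. Training is linearized unless stated otherwise.

1. We prove a lower bound on the worst-case expected error of every isotropic network with smooth tangent features (Thm.~\ref{thm:lower}). It covers gradient descent, stable momentum methods and well-conditioned exact solves. For small targets and zero initial output, it extends to gradient descent without linearization (Cor.~\ref{cor:nonlinear}).

2. For polynomially stable losses, an explicit shallow RAF network matches this bound (Thm.~\ref{thm:upper}). This gives the optimal iteration complexity for bandlimited solutions, including the constant in the exponent (Thm.~\ref{thm:optimal}).

3. For regression at infinite width, we prove a $t^{-1/2}$ lower bound on the boundary error of every continuous isotropic kernel when $\Omega\ne B$ (Thm.~\ref{thm:boundary}). On domains such as $[0,1]^d$, a smooth isotropic kernel with dense features learns no nonzero polynomial at a summable rate (Thm.~\ref{thm:universal}).

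4. Data-driven neuron-wise scales break the symmetry. For polynomially stable losses they reduce the condition number from about $\tau^{2k}$ to a power of $k$, with high probability (Thm.~\ref{thm:calibrated}).

\section{Related Works}

\textbf{NN-based PDE solvers.} Convergence of gradient descent for wide least-squares solvers was proved in \cite{LY}. The role of conditioning, and its improvement for Fourier features, was analyzed in \cite{DeRyck}. Liu et al.\ \cite{BWLer} observed that standard networks stall far above machine precision. They proved exponential convergence in one dimension after replacing the network by a Chebyshev interpolant.

\textbf{Neural tangent kernel.} The NTK \cite{Jacot} describes training while the parameters stay near their initial values \cite{Chizat}. Spectra and condition numbers have been estimated for particular activations: ReLU and hat functions in \cite{Hong}, and Gaussian and tanh-difference features in \cite{BiDeng}. See also \cite{JinWu} for the Poisson equation. Such estimates leave open that another activation does much better. Indeed, for data on a sphere, activation design can realize essentially any dot-product kernel \cite{Simon}. We know of no earlier bound that is uniform over activations and sharp for a given domain.

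\textbf{Accuracy and conditioning.} The closest results are two classical impossibility theorems. Schaback's uncertainty relation \cite{Schaback} ties conditioning to the worst error over the kernel's own unit ball. It does not constrain the error on a fixed class of smooth targets. Platte, Trefethen and Kuijlaars \cite{PTK} rule out stable exponential convergence from equispaced samples. We share their use of extremal polynomials, but our obstruction persists when the data are known on all of $\Omega$. Boundary saturation is known for specific kernels such as surface splines \cite{Johnson}, and exterior centers are known to help radial basis functions \cite{AHP}. Rotation invariance has long been used for sample complexity lower bounds \cite{Ng}. We combine it with a variation of the domain in the spirit of Hadamard and Pohozaev.

\textbf{Normalization.} Batch normalization tends to orthogonalize the features of deep random linear networks. This was proved in \cite{DJB} for Gaussian weights, assuming a bound on the smallest singular value, and in \cite{Meterez} for orthogonal weights. Thm.~\ref{thm:calibrated} applies their mechanism, and we include a short proof of the form we need.

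\section{Optimal Activation Functions}

\subsection{Abstract Framework}

\textbf{Domain.} Let $d\ge2$. The set $\Omega$ is the closure of a bounded connected Lipschitz open set, with $0\in\Omega$ and $\max_\Omega|x|=1$. The norms of $L^2(\Omega)$ and $L^2(B)$ use the uniform probability measure. We put $\|f\|_{C^j(A)}=\max_{i\le j}\sup_A|\nabla^if|$, with Euclidean tensor norms.

The limit in \eqref{eq:g} exists, $g_k\le\tau^k$, and $\tau=1$ if and only if $\Omega=B$ (Appendix~\ref{app:prelim}). If $\Omega=-\Omega$ is convex with inradius $r$, then
\begin{equation}\label{eq:tau}
\tau=r^{-1}+\sqrt{r^{-2}-1}.
\end{equation}
For a centered square, $\tau^2=3+2\sqrt2$.

\textbf{Loss.} Let $\nu$ be a probability measure on $\Omega$. Let $\cD$ be a linear differential operator of order $m\ge0$ with Borel coefficients, such that $|\cD f|\le C_0\|f\|_{C^m(\Omega)}$ on $\Omega$ for some $C_0\ge1$. The unknown $u$ enters through the data $y=\cD u$. The loss of a function $\phi$ is
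\[
\tfrac12\|\phi-u\|_\cL^2,\qquad \|f\|_\cL=\|\cD f\|_{L^2(\nu)}.
\]
The measure $\nu$ may be discrete and may charge $\partial\Omega$, so collocation and boundary penalties are included. Below, $C$ and $c$ are positive constants that depend only on $\Omega$, $m$, $C_0$ and the target class. Degrees $k$ are at least $1$.

\begin{definition}
The loss is \emph{stable at degree $k$} if $\|p\|_\Omega\le(2k)^{C_0}\|p\|_\cL$ for all $p\in\Pi_k$. It is \emph{polynomially stable} if this holds for every $k$.
\end{definition}

Regression with uniform $\nu$ is polynomially stable. So is the Poisson equation on a polytope with a Dirichlet penalty. Stability at degree $k$ survives, with probability $1-\delta$ and with $C_0+1$ in place of $C_0$, when $\nu$ is replaced by $(2k)^C\log(2/\delta)$ random collocation points. These facts are checked in Appendix~\ref{app:prelim}.

\textbf{Networks.} We measure the parameters $\theta$ from their random initial value and subtract the initial output. The linearized network is then $\ip{\theta}{\Phi(x)}$, where $\Phi(x)=\nabla_\theta\phi(x;0)$, and its NTK is $\Theta(x,x')=\ip{\Phi(x)}{\Phi(x')}$. We allow $\Phi$ to take values in a separable Hilbert space, which includes infinite width.

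\begin{definition}
A network is \emph{isotropic} if $\Theta(R\,\cdot,R\,\cdot)$ has the same law as $\Theta$ for every $R\in SO(d)$. It has \emph{feature bound} $M\ge1$ if $\|\Phi\|_{C^{m+2}(B)}\le M$ almost surely.
\end{definition}

A network is isotropic if its input enters only through $Wx$, where $W$ has i.i.d.\ centered Gaussian entries and is independent of the other parameters. The rest of the architecture is arbitrary. The activations may be neuron-wise, may have trainable parameters, and may be designed with knowledge of $\Omega$, the loss and the desired accuracy. If the feature bound holds only with probability $1/2$, we can condition on that rotation-invariant event and lose a factor $2$ in the lower bounds.

Any network becomes isotropic when its input is rotated at random. For other initializations, including the uniform one in \cite{RAF}, Thm.~\ref{thm:lower} therefore applies to a randomly oriented problem.

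\textbf{Solvers.} Define $J\theta=\cD\ip\theta\Phi\in L^2(\nu)$ and $K=JJ^*$. For equally weighted collocation points, $K$ is a multiple of the NTK matrix of the PDE solver in \cite{RAF}. Let $\cond(K)$ be the ratio of its extreme nonzero eigenvalues. Put $\lambda=\|K\|$ and $\eta=\min\{1/\lambda,M\}$.

\begin{definition}
A \emph{solver of gain $\kappa\ge1$} returns $\theta=J^*v$, where $v$ is a measurable function of $(\Theta,y)$ and
\[
\|v\|\le\kappa\eta\|y\|,\qquad \|J\theta\|\le3\|y\|.
\]
Its error on $u$ is $\err(u)=\E\|\ip\theta\Phi-u\|_{L^2(\Omega)}$.
\end{definition}

The gain measures the cost in three standard cases.
\begin{itemize}
\item $T$ steps of gradient descent with step sizes in $[0,\eta]$ have gain $T$. Here $v$ is a weighted sum of $T$ residuals, each of norm at most $\|y\|$.
\item A \emph{stable momentum method} has residual $r(\eta K)y$ after $T$ steps, where $r$ is a polynomial of degree at most $T$ with $r(0)=1$ and $|r|\le2$ on $[0,1]$. Markov's inequality gives $|1-r(s)|\le4T^2s$, so the gain is $4T^2$.
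\item The minimum-norm least-squares solution has gain $\kappa$ if $\cond(K)\le\kappa$ and $\lambda\ge1/M$ almost surely.
\end{itemize}

\subsection{A Lower Bound for All Smooth Activation Functions}

Fix $p_k\in\Pi_k$ with $\|p_k\|_B=1$ and $\|p_k\|_\Omega=1/g_k$. All proofs are in the Appendix.

\begin{theorem}[Activation-Independent Lower Bound]\label{thm:lower}
There is a constant $C$ with the following property. Consider an isotropic network with feature bound $M$ and a solver of gain $\kappa$. Suppose that either
\begin{enumerate}
\item[(a)] the loss is stable at degree $k$ and $\kappa\le(2k)^{-C}g_k^2$, or
\item[(b)] $\kappa\le(2kM)^{-C}g_k^2$.
\end{enumerate}
Then, for every $a>0$ and every $f$ with $\|f-p_k\|_{C^{m+2}(B)}\le1/g_k$,
\begin{equation}\label{eq:lower}
\sup_{R\in SO(d)}\err(a\,f\circ R)\ge a\,(2k\kappa M)^{-C}.
\end{equation}
\end{theorem}

Thus the worst error on polynomials of degree $k$ decreases at most algebraically until about $\tau^{2k}$ gradient steps have been taken. Width and depth enter only through $M$. Case (b) allows any collocation points and weights chosen independently of the initialization.

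\begin{corollary}[Training without Linearization]\label{cor:nonlinear}
Let $\phi(x;\theta)$ be an isotropic network with feature bound $M$ and $\phi(\cdot;0)=0$. Suppose that, almost surely, the map $\theta\mapsto\phi(\cdot;\theta)\in C^m(B)$ has second derivative of norm at most $M$ for $|\theta|\le1/M$. Train all parameters by $T$ steps of gradient descent, with step sizes in $[0,\eta]$ determined by $\Theta$. Then Thm.~\ref{thm:lower} holds for the trained network with $\kappa=T$ and a larger $C$, for all $a\le(2kTM)^{-C}$.
\end{corollary}

\subsection{Examples and Convergence Properties}

\subsubsection{Example 1: Gegenbauer}

Let $d_j=\binom{j+d-1}{d-1}$ and $D=\sum_{j\le k}d_j=\dim\Pi_k$. Let $U_j$ be the Gegenbauer polynomial $C_j^{d/2}$, normalized so that $x\mapsto U_j(x_1)$ has norm $1$ in $L^2(B)$. Draw independent standard Gaussian vectors $w_i$ and independent random signs $\alpha_{j,i}$. The \emph{Gegenbauer network} of degree $k$ and width $n$ is
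\[
\phi(x)=\frac1{\sqrt n}\sum_{i=1}^n\theta_i\psi_i(x),\qquad
\psi_i(x)=\sum_{j=0}^k\alpha_{j,i}\sqrt{\frac{d_j}{D}}\;U_j(\beta_i\,w_i\cdot x),\qquad \beta_i=\frac1{|w_i|}.
\]
This is an isotropic RAF network. Its output weights start at zero, so linearized training of all parameters is the same as training the output layer. Write $E_k(u)=\min_{p\in\Pi_k}\|u-p\|_{C^m(\Omega)}$.

\begin{theorem}[Optimal Condition Number]\label{thm:upper}
Let the loss be stable at degree $k$, let $0<\delta<1$, and let $n\ge10D\log(2D/\delta)$. The Gegenbauer network has feature bound $(2k)^C$. With probability at least $1-\delta$, we have $\eta=1/\lambda$ and $\cond(K)\le\kappa:=(2k)^Cg_k^2$. On that event, gradient descent with step size $1/\lambda$ satisfies
\begin{equation}\label{eq:conv}
\|\phi_T-u\|_\Omega\le(2k)^C\big(E_k(u)+e^{-T/\kappa}\|u\|_{C^m(\Omega)}\big)
\end{equation}
for all $u\in C^m(\Omega)$. For Chebyshev iteration, which is a stable momentum method, $e^{-T/\kappa}$ can be replaced by $e^{-T/\sqrt\kappa}$.
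\end{theorem}

The thresholds in Thms.~\ref{thm:lower} and \ref{thm:upper} agree up to powers of $k$. We now express them in terms of accuracy, for two classes of real-valued solutions.
\begin{itemize}
\item The bandlimited class $\cB_\omega$, $\omega>0$, consists of the functions $\int e^{iw\cdot x}\,d\mu(w)$, where $\mu$ is a complex measure on $\{|w|\le\omega\}$ of total variation at most $1$.
\item The analytic class $\cA_\rho$, $\rho>1$, consists of the functions that extend holomorphically to $\{z\in\mathbb C^d:|z|<\rho\}$ with modulus at most $1$.
\end{itemize}
A \emph{scheme} for a class assigns to each small $\eps$ an isotropic network with feature bound $M(\eps)$ and a solver of gain $\kappa(\eps)$, such that $\err(u)\le\eps$ on the whole class. Put $k_\eps=\log(1/\eps)/\log\log(1/\eps)$.

\begin{theorem}[Optimal Iteration Complexity]\label{thm:optimal}
Let the loss be polynomially stable.
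\begin{enumerate}
\item[(i)] Every scheme for $\cB_\omega$ with $M=\eps^{-o(1)}$ has $\log\kappa\ge(2\log\tau-o(1))k_\eps$. Among these schemes, the least number $T$ of steps satisfies
\[
\frac{\log T}{k_\eps}\longrightarrow
\begin{cases}2\log\tau&\text{for gradient descent},\\ \log\tau&\text{for stable momentum methods}.\end{cases}
\]
Gegenbauer networks attain both limits, with width and feature bound polylogarithmic in $1/\eps$.
\item[(ii)] If $\Omega\ne B$, every scheme for $\cA_\rho$ has $\max\{\kappa,M\}\ge\eps^{-c}$ for small $\eps$. If $\Omega=B$, gradient descent on Gegenbauer networks gives a scheme for $\cA_\rho$ whose width, feature bound and number of steps are polylogarithmic in $1/\eps$.
\end{enumerate}
The lower bounds also hold, with $\kappa=T$, for the nonlinear training in Cor.~\ref{cor:nonlinear}.
\end{theorem}

The limits in (i) do not depend on the PDE or on the bandwidth.

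\subsubsection{Example 2: ReLU}

ReLU features are too rough for Thm.~\ref{thm:lower}, but their infinite-width NTK is continuous. The next result needs no smoothness and no feature bound.

In this example and the next, $\Theta$ is deterministic, continuous and rotation invariant on $B\times B$. We take regression with uniform $\nu$, and gradient descent with a constant step size in $(0,1/\lambda]$. Let $e_t[u]=u-\phi_t$ be the error after $t$ steps.

\begin{theorem}[Boundary Error]\label{thm:boundary}
For $f\in C(B)$ put $b_t=\sup_{R\in SO(d)}\|e_t[f\circ R]\|_{\partial\Omega}$. For every $T\ge1$,
\begin{equation}\label{eq:boundary}
\sum_{t=0}^{T-1}b_t\,b_{T-1-t}\ge c\Big(\max_{R\in SO(d)}\|f\circ R\|_{L^2(\Omega)}^2-T\|f\|_{L^2(\Omega)}^2\Big).
\end{equation}
In particular, if $\Omega\ne B$, there are $f\in C^\infty(B)$ and $c'>0$, both independent of the kernel and the step size, such that $\limsup_{t\to\infty}\sqrt t\,b_t\ge c'$.
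\end{theorem}

For $f=p_k$, the right side of \eqref{eq:boundary} is at least $(2k)^{-C}$ while $T\le(2k)^{-C}g_k^2$. The threshold of Thm.~\ref{thm:lower} therefore appears for rough activations as well.

\subsubsection{Example 3: Poly-Sine-Gaussian}

Consider one infinitely wide hidden layer with Gaussian weights and biases, and with equal shares of the activations $x$, $x^2$, $\sin x$ and $e^{-x^2}$ from \cite{RAF}. Its feature map is $C^\infty$. Because of the sine neurons, the functions $\ip\theta\Phi$ are dense in $C(B)$. This density prevents fast convergence.

\begin{theorem}[Slow Convergence on Every Polynomial]\label{thm:universal}
In the setting of Example 2, suppose that $\Phi$ is $C^\infty$ and that the functions $\ip\theta\Phi$ are dense in $C(B)$. If $\Omega\subset\{x_1\ge0\}$, then every nonzero polynomial $p$ satisfies
\[
\sum_{t\ge0}\|e_t[p]\|_{L^2(\Omega)}=\infty.
\]
\end{theorem}

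On $[0,1]^d$, rescaled to fit in $B$, such a network cannot learn even a nonzero constant at a rate $O(t^{-1-\gamma})$ with $\gamma>0$. A Gegenbauer network learns it at a geometric rate.

\subsubsection{Example 4: Calibrated Gegenbauer}

Finally, we let the scaling parameters depend on data. Draw $N$ independent uniform points in $\Omega$, and let $\|\cdot\|_N$ be the root mean square over them. Start from the Gegenbauer layer $\psi_i^0=\psi_i$ and append $L$ layers of width $n$:
\[
\psi_i^\ell=\beta_{i,\ell}\sum_{j=1}^nW^\ell_{ij}\psi_j^{\ell-1},\qquad
\beta_{i,\ell}=\Big\|\sum_{j=1}^nW^\ell_{ij}\psi_j^{\ell-1}\Big\|_N^{-1}.
\]
The weights $W^\ell_{ij}$ are independent standard Gaussians. Each new neuron has the RAF $x\mapsto\beta_{i,\ell}x$. One forward pass sets all the scales, using neither the PDE nor its data. The output is $n^{-1/2}\sum_i\theta_i\psi_i^L$, and $\theta$ is trained from zero.

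\begin{theorem}[Polylogarithmic Complexity by Calibration]\label{thm:calibrated}
Let the loss be stable at degree $k$ and let $0<\delta<1$. Take $L=\lceil CkD\rceil$ and $n,N\ge(2k)^C\log(2/\delta)$. With probability at least $1-\delta$, we have $\cond(K)\le(2k)^C$ and $\|\Phi\|_{C^{m+2}(\Omega)}\le(2k)^C$, and \eqref{eq:conv} holds with $\kappa=(2k)^C$.

Consequently, for a polynomially stable loss, gradient descent reaches uniform error $\eps$ on all of $\cA_\rho$ with probability at least $1-\eps$. The width, the depth, the numbers of calibration and collocation points, and the number of steps are all polylogarithmic in $1/\eps$.
\end{theorem}

For $\Omega\ne B$, Thms.~\ref{thm:optimal}(ii) and \ref{thm:calibrated} separate these data-driven activations from all isotropic networks with smooth features. As a function of the number of correct digits, the cost is polynomial for the former and exponential for the latter.

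\section{Conclusion}

For isotropic networks with smooth features in the kernel regime, the best attainable training cost at high precision is set by the growth of polynomials from the domain to the surrounding ball. Gegenbauer RAFs attain this cost, and calibrating neuron-wise scales removes its exponential factor.

Several cases remain open. The lower bounds do not cover $d=1$ or preconditioned methods such as Adam. At finite width they bound the expected error, and without linearization they use small targets. All upper bounds assume exact arithmetic. We also do not know whether gradient descent on the PDE loss can itself find scales as good as the calibrated ones.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Polynomials}

A Lipschitz domain satisfies a uniform interior cone condition. Hence, for $x\in\Omega$ and $0<h\le1$, the part of $\Omega$ within distance $h$ of $x$ contains a ball of radius $ch$.

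Markov's inequality for convex bodies \cite{Wilhelmsen}, applied to the cones, gives $\|\nabla p\|_\Omega\le Ck^2\|p\|_\Omega$ on $\Pi_k$. In particular, $|p|\ge\|p\|_\Omega/2$ on some ball of radius $ck^{-2}$ in $\Omega$. Thus, for $A=\Omega$ or $A=B$,
\begin{equation}\label{eq:markov}
\|p\|_{C^{m+2}(A)}\le(2k)^C\|p\|_{L^2(A)},\qquad p\in\Pi_k.
\end{equation}
This proves polynomial stability for regression. For the Poisson equation on a polytope, let $\nu$ be the average of the uniform measures on $\Omega$ and $\partial\Omega$. Let $\cD$ be $\Delta$ in the interior and the identity on the boundary. Stability follows from the maximum principle $\|p\|_\Omega\le\|p\|_{\partial\Omega}+C\|\Delta p\|_\Omega$, together with \eqref{eq:markov} on $\Omega$ and on its faces.

Expanding in Chebyshev polynomials on a cube inside $\Omega$ gives
\begin{equation}\label{eq:growth}
|p(z)|\le\big(C(1+|z|)\big)^k\|p\|_\Omega,\qquad p\in\Pi_k,\ z\in\mathbb C^d.
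\end{equation}
So $g_k\le C^k$. The sequence $g_k$ is nondecreasing, and taking powers of a polynomial shows $g_{jk}\ge g_k^j$. Therefore $g_k^{1/k}$ converges to its supremum $\tau$. In the language of \cite{Siciak}, $\tau$ is the maximum over $B$ of the extremal function of $\Omega$. If $\Omega\ne B$, the Weierstrass theorem gives $g_k>1$ for some $k$, so $\tau>1$.

A symmetric convex body of inradius $r$ contains $rB$ and lies in a slab $|\xi\cdot x|\le r$ with $|\xi|=1$. Chebyshev's extremal property on lines through $0$ bounds $g_k$ by the value of the $k$-th Chebyshev polynomial at $1/r$. That polynomial, evaluated at $\xi\cdot x/r$, attains the bound. This proves \eqref{eq:tau}.

\subsection{Random Frames}

We use two published results.

\emph{Matrix Chernoff bound} \cite{Tropp}. Let $z_1,\dots,z_n$ be i.i.d.\ vectors in a $D$-dimensional Hilbert space, with $\E\,z_i\otimes z_i=I$ and $|z_i|^2\le\Lambda$. If $n\ge10\Lambda\log(2D/\delta)$, then with probability at least $1-\delta$,
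\begin{equation}\label{eq:chernoff}
\tfrac12I\preceq\frac1n\sum_iz_i\otimes z_i\preceq\tfrac32I.
\end{equation}

\emph{Ridge decomposition} (\cite{Petrushev}, and \cite{LS} for $d=2$). Let $V_j$ be the orthogonal complement of $\Pi_{j-1}$ in $\Pi_j$ with respect to $L^2(B)$, so that $\dim V_j=d_j$. For each unit vector $\xi$, the function $U_{j,\xi}(x)=U_j(\xi\cdot x)$ lies in $V_j$. The average of $U_{j,\xi}\otimes U_{j,\xi}$ over the unit sphere is $1/d_j$ times the orthogonal projection onto $V_j$.

The first result gives the sampling statement of Section 3.1, as in \cite{CDL}. Suppose the loss is stable at degree $k$. By \eqref{eq:markov}, each functional $p\mapsto\cD p(x)$ has norm at most $(2k)^C$ on $(\Pi_k,\|\cdot\|_\cL)$. Apply \eqref{eq:chernoff} to the vectors representing these functionals, with $x\sim\nu$. With $(2k)^C\log(2/\delta)$ points, the empirical and exact squared norms then agree on $\Pi_k$ within a factor $2$.

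\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that a function which is small on $\Omega$ is also small slightly outside it.

\begin{lemma}\label{lem:collar}
Let $e\in C^{m+2}(B)$ and $0<h\le1$. If $x\in B$ lies within distance $\pi h$ of $\Omega$, then
\[
\max_{j\le m}|\nabla^je(x)|\le C\big(h^{-m-d/2}\|e\|_{L^2(\Omega)}+h^2\|e\|_{C^{m+2}(B)}\big).
\]
The same constant works for every rotated copy of $\Omega$.
\end{lemma}

\begin{proof}
Choose a ball $B'\subset\Omega$ of radius $ch$ whose points lie within $(\pi+1)h$ of $x$. Let $P$ be the Taylor polynomial of $e$ at $x$ of degree $m+1$. Since $B$ is convex, $|e-P|\le Ch^{m+2}\|e\|_{C^{m+2}(B)}$ on $B'$. The root mean square of $P$ on $B'$ is therefore at most
\[
C\big(h^{-d/2}\|e\|_{L^2(\Omega)}+h^{m+2}\|e\|_{C^{m+2}(B)}\big).
\]
Rescale $B'$ to a unit ball. The point $x$ stays at bounded distance, and all norms on $\Pi_{m+1}$ are equivalent. Hence $h^j|\nabla^jP(x)|$ obeys the same bound, with a larger $C$. Finally, $\nabla^jP(x)=\nabla^je(x)$.
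\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
The rule $y\mapsto v(\Theta,ay)/a$ is again a solver of gain $\kappa$, so we may take $a=1$. Let $\eps=\sup_R\err(f\circ R)$. The constant in hypotheses (a) and (b) will be chosen larger than the constants $C_1,C_2,\dots$ below, which do not depend on it. Since $\kappa\ge1$, either hypothesis makes $1/g_k$ smaller than any prescribed power of $1/(2k)$.

\emph{Step 1: a path of rotated problems.} Choose $x^*\in B$ with $|p_k(x^*)|=1$. The set $\Omega$ is connected and contains both $0$ and a unit vector. It therefore contains a point $x'$ with $|x'|=|x^*|$. Since $d\ge2$, there are plane rotations $R_s$, $0\le s\le1$, with
\[
R_0=I,\qquad R_1x'=x^*,\qquad \|R_s-R_{s'}\|\le\pi|s-s'|.
\]
Put $\Omega_s=R_s\Omega$. Run the solver with the features $\Phi\circ R_s$ and the data $y_s=\cD(f\circ R_s)$. Call the resulting objects $J_s$, $\eta_s$, $v_s$ and $\theta_s=J_s^*v_s$. All these runs use the same realization of $\Phi$. Define a function on $B$ and its error by
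\[
e_s=f-\ip{\theta_s}\Phi,\qquad \delta_s=\|e_s\|_{L^2(\Omega_s)}.
\]
By isotropy, $\E\delta_s=\err(f\circ R_s)\le\eps$, and $\bar\eta=\E\eta_s$ does not depend on $s$. Since $\|J_s\|\le C_0M$, we have $(C_0M)^{-2}\le\eta_s\le M$.

Define the linear functional $\ell_s(F)=\ip{v_s}{\cD(F\circ R_s)}_{L^2(\nu)}$. Then
\begin{equation}\label{eq:represent}
\ip{\theta_s}{\theta}=\ell_s(\ip\theta\Phi)\quad\text{for every }\theta.
\end{equation}
By \eqref{eq:markov}, $\|f\|_{C^{m+2}(B)}$ and $\|y_s\|$ are bounded by a power of $2k$. Also $\|v_s\|\le\kappa M\|y_s\|$ and $|\theta_s|\le C_0M\|v_s\|$. For $X=(2k\kappa M)^{C_1}$ with $C_1$ large, it follows that
\[
|\ell_s(F)|\le X\|F\|_{C^m(\Omega_s)},\qquad \|e_s\|_{C^{m+2}(B)}\le X,\qquad M\|y_s\|\le X.
\]

\emph{Step 2: the parameter norm is almost constant.} We have $\ip{\theta_{s'}-\theta_s}\Phi=e_s-e_{s'}$. So \eqref{eq:represent} gives the exact identity
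\[
|\theta_{s'}|^2-|\theta_s|^2=(\ell_s+\ell_{s'})(e_s-e_{s'}).
\]
Let $1/h$ be a positive integer and take $s'=s+h$. Every point of $\Omega_s\cup\Omega_{s'}$ lies within $\pi h$ of both $\Omega_s$ and $\Omega_{s'}$. By Lem.~\ref{lem:collar}, the right side is at most
\[
CX\big(h^{-m-d/2}(\delta_s+\delta_{s'})+h^2X\big).
\]
Sum over $s=0,h,\dots,1-h$ and take expectations. This gives
\begin{equation}\label{eq:almost}
\E|\theta_1|^2-\E|\theta_0|^2\le C\Delta,\qquad \Delta:=Xh^{-m-1-d/2}\eps+X^2h.
\end{equation}

\emph{Step 3: the parameter norms at the two ends differ.} By \eqref{eq:markov}, $\|f\|_{C^m(\Omega)}$ is at most a power of $2k$ times $1/g_k$. Hence
\begin{equation}\label{eq:start}
|\theta_0|^2=\ip{v_0}{J_0\theta_0}\le3\kappa\eta_0\|y_0\|^2\le\kappa\eta_0(2k)^{C_2}g_k^{-2}.
\end{equation}

In case (a), stability and $\|p_k\circ R_1\|_\Omega=1$ give
\[
\|y_1\|\ge(2k)^{-C_0}-C_0/g_k\ge\tfrac12(2k)^{-C_0}.
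\]
Since $\eta_1\|J_1\|^2\le1$,
\[
|\theta_1|^2\ge\eta_1\|J_1\theta_1\|^2\ge\eta_1\|y_1\|^2-2M\|y_1\|\,\|y_1-J_1\theta_1\|.
\]
Here $y_1-J_1\theta_1=\cD(e_1\circ R_1)$. By Lem.~\ref{lem:collar}, the subtracted term has expectation at most $C\Delta$. Combining this with \eqref{eq:almost} and \eqref{eq:start} gives
\[
\bar\eta\Big(\tfrac14(2k)^{-2C_0}-\kappa(2k)^{C_2}g_k^{-2}\Big)\le C\Delta.
\]
By hypothesis (a), the bracket is at least $\frac18(2k)^{-2C_0}$.

In case (b), \eqref{eq:markov} gives $\|f\|_{L^2(\Omega_1)}\ge2(2k)^{-C_3}$. If $\eps\ge(2k)^{-C_3}$, we are done. Otherwise the inequality $M|\theta_1|\ge\|f\|_{L^2(\Omega_1)}-\delta_1$ and Jensen's inequality give $\E|\theta_1|^2\ge M^{-2}(2k)^{-2C_3}$. By \eqref{eq:start} and hypothesis (b), $\E|\theta_0|^2$ is at most half of this lower bound. We then apply \eqref{eq:almost}.

In both cases, $\Delta\ge(2kM)^{-C_4}$.

\emph{Step 4: choice of $h$.} Take $1/h=\lceil2X^2(2kM)^{C_4}\rceil$. Then $X^2h\le\frac12(2kM)^{-C_4}$, and so
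\[
\eps\ge\tfrac12(2kM)^{-C_4}X^{-1}h^{m+1+d/2}\ge(2k\kappa M)^{-C}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nonlinear}}

\begin{proof}
Fix a target $a\,f\circ R$. Let $\theta_t$ be the true iterates and $\tilde\theta_t$ the linearized ones. There is a power $X$ of $Z=2kTM$ such that $\|y\|\le aX$ and $|\tilde\theta_t|\le aX$ for $t\le T$.

Suppose $|\theta|\le2aX\le1/M$. The Jacobian of $\cD\phi$ at $\theta$ differs from $J$ by at most $CM|\theta|$, and $\|\cD\phi(\cdot;\theta)-J\theta\|\le CM|\theta|^2$. The true and linearized gradients at $\theta$ therefore differ by at most $CM^2a^2X^2$.

Each linearized step is nonexpansive, and each step size is at most $M$. By induction,
\[
|\theta_t-\tilde\theta_t|\le CtM^3a^2X^2\le aX\qquad(t\le T),
\]
provided $a$ is below a suitable negative power of $Z$. The two outputs then differ by at most $a^2Z^{C'}$ on $\Omega$. For $a\le Z^{-C}$ with $C$ large, this is at most half of the lower bound \eqref{eq:lower} for the linearized network.
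\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Suppose $\Phi=n^{-1/2}(\psi_1,\dots,\psi_n)$, where the $\psi_i$ span $\Pi_k$. For a Hilbert norm on $\Pi_k$, the \emph{frame operator} is $S=n^{-1}\sum_i\psi_i\otimes\psi_i$. Its eigenvalues are the squared semi-axes of the ellipsoid $\{\ip\theta\Phi:|\theta|\le1\}$.

This has two consequences. If the ratio of two Hilbert norms lies in $[c_1,c_2]$, the condition numbers of their frame operators differ by a factor of at most $(c_2/c_1)^2$. For the norm $\|\cdot\|_\cL$, the eigenvalues of $S$ are the nonzero eigenvalues of $K$.

\begin{lemma}\label{lem:conv}
For such features, suppose the loss is stable at degree $k$ and $\cond(K)\le\kappa$. Then \eqref{eq:conv} and its Chebyshev version hold.
\end{lemma}

\begin{proof}
Let $p^*\in\Pi_k$ minimize $\|u-p\|_\cL$. The range of $K$ is $\cD\Pi_k$, so
\[
\|\phi_T-p^*\|_\cL\le(1-1/\kappa)^T\|u\|_\cL.
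\]
For Chebyshev iteration on $[1/\kappa,1]$, the factor is at most $2e^{-T/\sqrt\kappa}$, and the residual polynomial is bounded by $1$ on $[0,1]$. Let $q\in\Pi_k$ attain $E_k(u)$. Since $p^*$ is an orthogonal projection, $\|p^*-q\|_\cL\le\|u-q\|_\cL\le C_0E_k(u)$. Now apply stability to $\phi_T-q$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
The spaces $V_j$ are orthogonal, so $\|\psi_i\|_{L^2(B)}=1$. The feature bound follows from \eqref{eq:markov}. Averaging over the signs and using the ridge decomposition gives $\E\,\psi_i\otimes\psi_i=I/D$ on $\Pi_k\subset L^2(B)$. By \eqref{eq:chernoff}, with probability at least $1-\delta$ the frame operator for $L^2(B)$ has spectrum in $[\frac1{2D},\frac3{2D}]$.

Stability, \eqref{eq:g} and \eqref{eq:markov} give
\[
(2k)^{-C_0}g_k^{-1}\|p\|_{L^2(B)}\le\|p\|_\cL\le(2k)^C\|p\|_{L^2(B)},\qquad p\in\Pi_k.
\]
Hence $\cond(K)\le(2k)^Cg_k^2$. The ellipsoid contains the constant function $(2D)^{-1/2}$, so $\lambda\ge(2k)^{-C}$. Thus $\eta=1/\lambda$ if $M$ is taken to be a large enough power of $2k$. Lem.~\ref{lem:conv} completes the proof.
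\end{proof}

On the exceptional event, both methods, run with $\eta$, still give $\phi_T\in\Pi_k$ and $\|\phi_T\|_\cL\le2\|u\|_\cL$. By stability, gradient descent therefore satisfies
\begin{equation}\label{eq:expected}
\err(u)\le(2k)^C\big(E_k(u)+(e^{-T/\kappa}+\delta)\|u\|_{C^m(\Omega)}\big).
\end{equation}
Chebyshev iteration satisfies the same bound with $\sqrt\kappa$ in place of $\kappa$.

\subsection{Proof of Theorem~\ref{thm:optimal}}

We need bandlimited functions that are close to a given polynomial.

\begin{lemma}\label{lem:band}
For large $k$ and every $p\in\Pi_k$ with $\|p\|_B\le1$, there is $f$ with $(Ck)^{-k}f\in\cB_\omega$ and $\|f-p\|_{C^{m+2}(B)}\le(C/k)^k$.
\end{lemma}

\begin{proof}
Put $\zeta=\omega/(2k\sqrt d)$ and
\[
\chi(z)=\prod_{i=1}^d\Big(\frac{\sin\zeta z_i}{\zeta z_i}\Big)^{2k}.
\]
On the polydisc $|z_i|\le1/\zeta$ we have $C^{-k}\le|\chi|\le C^k$, and $|p|\le(Ck)^k$ by \eqref{eq:growth}. The Taylor coefficients of $p/\chi$ at $0$ therefore satisfy $|c_\gamma|\le(Ck)^k\zeta^{|\gamma|}$. Let
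\[
f(x)=\chi(x)\sum_{|\gamma|\le2k}c_\gamma x^\gamma.
\]

For $|\gamma|\le2k$, the function $(\zeta x)^\gamma\chi(x)$ has $2k$ factors in each variable. Each factor is $\sin\zeta x_i$ or $\sin(\zeta x_i)/(\zeta x_i)$, which is the Fourier transform of a measure of total variation $1$ on $[-\zeta,\zeta]$. So this function lies in $\cB_\omega$. There are at most $C^k$ terms, which proves the first claim.

On the polydisc $|z_i|\le2$,
\[
|f-p|\le(Ck)^k\sum_{|\gamma|>2k}(2\zeta)^{|\gamma|}\le(C/k)^k.
\]
Cauchy's estimates prove the second claim.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:optimal}]
Both classes are invariant under rotations and under multiplication by numbers in $[0,1]$. Write $Z=2k\kappa M$. The amplitudes below include a factor $Z^{-C}$, so each lower bound also follows from Cor.~\ref{cor:nonlinear} in the nonlinear case.

\emph{Lower bound in (i).} Fix $0<\gamma<1$ and let $k=\lfloor(1-\gamma)k_\eps\rfloor$. Then $(Ck)^{-k}=\eps^{1-\gamma+o(1)}$ and $g_k=\eps^{-o(1)}$. Apply Lem.~\ref{lem:band} to $p_k$. The resulting $f$ is admissible in Thm.~\ref{thm:lower}, because $(C/k)^k\le\tau^{-k}\le1/g_k$ for large $k$.

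Suppose that $\kappa\le(2k)^{-C}g_k^2$ along a sequence $\eps\to0$. Then $Z=\eps^{-o(1)}$ along it. With $a=(Ck)^{-k}Z^{-C}$, Thm.~\ref{thm:lower} shows that the worst error on $\cB_\omega$ is at least $\eps^{1-\gamma+o(1)}$. This exceeds $\eps$, a contradiction.

Hence $\log\kappa\ge(2(1-\gamma)\log\tau-o(1))k_\eps$. Now let $\gamma\to0$. Gradient descent has gain $T$ and stable momentum methods have gain $4T^2$, which gives both lower bounds on $T$.

\emph{Upper bound in (i).} Taylor's theorem gives $E_k(u)\le(C/k)^k$ on $\cB_\omega$. We can therefore choose $k=(1+o(1))k_\eps$ so that the first term of \eqref{eq:expected} is at most $\eps/2$. Take $\delta=\eps^2$ and $\kappa=(2k)^Cg_k^2$. Use $T=\lceil2\kappa\log(1/\eps)\rceil$ gradient steps, or $T=\lceil2\sqrt\kappa\log(1/\eps)\rceil$ Chebyshev steps. The error is then at most $\eps$ for small $\eps$. Since $\log g_k=(\log\tau+o(1))k$ and $\log\log(1/\eps)=o(k_\eps)$, the stated limits follow.

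\emph{Proof of (ii).} Suppose $\Omega\ne B$, so that $\tau>1$. Put $Y=\max\{\kappa,M,2\}$. For $k=\lceil C'\log Y\rceil$ with $C'$ large, hypothesis (b) of Thm.~\ref{thm:lower} holds. By \eqref{eq:growth}, $(C\rho)^{-k}p_k\in\cA_\rho$. Taking $f=p_k$ and $a=(C\rho)^{-k}Z^{-C}$ gives $\eps\ge Y^{-C''}$, as required.

If $\Omega=B$, then $g_k=1$. On $\cA_\rho$, Taylor truncation gives $E_k(u)\le Ce^{-ck}$. Apply \eqref{eq:expected} with $k=O(\log(1/\eps))$ and $\delta=\eps^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}

\begin{proof}
Absorb the step size into $\Phi$, so that it equals $1$ and $\|K\|\le1$. Fix $R\in SO(d)$ and write $R=e^A$, with $A$ skew-symmetric and $\|A\|\le\pi$. Put $R_s=e^{sA}$ and $\Omega_s=R_s\Omega$. Let $\ip\cdot\cdot_s$ be the inner product of $L^2(\Omega_s)$.

Let $e_t^s\in C(B)$ be the error of gradient descent for the target $f$ on $\Omega_s$, with features $\Phi$. That is,
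\[
f-e_t^s=\sum_{i<t}\ip{q_i^s}\Phi,\qquad q_i^s=\frac1{|\Omega|}\int_{\Omega_s}e_i^s(x)\Phi(x)\,dx.
\]
By induction, $e_t^s(x)$ is jointly continuous in $(s,x)$. Invariance of $\Theta$ gives $e_t^s\circ R_s=e_t[f\circ R_s]$, so $|e_t^s|\le b_t$ on $\partial\Omega_s$.

Define $Q(s)=\sum_{t<T}\ip{e_t^s}f_s$. Since $0\preceq I-K\preceq I$,
\begin{equation}\label{eq:Q}
\ip ff_s\le Q(s)\le T\ip ff_s.
\end{equation}
The expression
\[
\sum_{t<T}\ip{e_t^s}{f-e_{T-1-t}^{s'}}_s=\sum_{t+i\le T-2}\ip{q_t^s}{q_i^{s'}}
\]
is symmetric in $s$ and $s'$. Exchanging them and subtracting gives
\[
Q(s)-Q(s')=\sum_{t<T}\Big(\ip{e_t^s}{e_{T-1-t}^{s'}}_s-\ip{e_t^s}{e_{T-1-t}^{s'}}_{s'}\Big).
\]
Each summand is a signed integral over the symmetric difference of $\Omega_s$ and $\Omega_{s'}$. This set lies within $\pi|s-s'|$ of the Lipschitz boundary $\partial\Omega_s$, so its measure is at most $C|s-s'|$. By continuity, at every $s$,
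\[
\limsup_{s'\to s}\frac{|Q(s)-Q(s')|}{|s-s'|}\le C\sum_{t<T}b_tb_{T-1-t}.
\]
The right side therefore bounds $Q(1)-Q(0)$. Together with \eqref{eq:Q}, this proves \eqref{eq:boundary}.

If $\Omega\ne B$, choose a nonzero $f\in C^\infty(B)$ that vanishes on $\Omega$. The rotated copies of $\Omega$ cover $B$, so the right side of \eqref{eq:boundary} is a constant $c_f>0$, independent of $T$. If $b_t\le b/\sqrt t$ for all large $t$, the upper limit of the left side is at most
\[
b^2\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi b^2.
\]
Hence $\limsup\sqrt t\,b_t\ge\sqrt{c_f/\pi}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
Again take the step size to be $1$. Let $p\in\Pi_k$ be nonzero, and suppose the sum is finite. Then $v=\sum_te_t[p]$ converges in $L^2(\Omega)$. Let $R_s$ be the rotation by the angle $s$ in the $(x_1,x_2)$-plane, and put
\[
\theta(s)=\int v(x)\Phi(R_sx)\,d\nu(x),\qquad F=\ip{\theta(0)}\Phi.
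\]
The iterates converge to $\theta(0)$ and their errors tend to zero. So $F=p$ on $\Omega$, and in particular $v\ne0$. As $\Omega$ is the closure of its interior, all derivatives of $F-p$ vanish on $\Omega$.

By invariance of $\Theta$,
\[
\ip{\theta(s)}{\theta(s')}=G(s-s'),\qquad G(s)=\int v(x)F(R_sx)\,d\nu(x).
\]
At $s=0$, the function $G$ has the same derivatives as $\int v(x)p(R_sx)\,d\nu(x)$, which is a trigonometric polynomial of degree at most $k$. For the operator $P=\prod_{j=0}^k(\partial_s^2+j^2)$ we obtain
\[
|P\theta(s)|^2=(P^2G)(0)=0.
\]
Hence the periodic function $\theta(s)$ is a trigonometric polynomial of degree at most $k$.

It follows that $I_f(s)=\int v(x)f(R_sx)\,d\nu(x)$ is such a trigonometric polynomial for every $f=\ip\theta\Phi$. By density, this holds for every $f\in C(B)$. Since $v\ne0$, we can choose $f$ with compact support in $\{x_1>0\}$ and $I_f(0)\ne0$. For $s$ near $\pi$, the set $R_s\Omega$ misses this support, so $I_f(s)=0$. A nonzero trigonometric polynomial cannot vanish on an interval, a contradiction.
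\end{proof}

\subsection{Proof of Theorem~\ref{thm:calibrated}}

The following lemma describes the effect of one calibrated layer.

\begin{lemma}\label{lem:white}
Let $S\succ0$ have trace $1$ on a $D$-dimensional Hilbert space, and let $z_1,\dots,z_n$ be independent standard Gaussian vectors. Put
\[
S'=\frac1n\sum_i\frac{S^{1/2}z_i\otimes S^{1/2}z_i}{\ip{z_i}{Sz_i}}.
\]
If $n\ge CD^4\log(2D/\delta)$, then with probability at least $1-\delta$,
\[
\|S'^{-1}\|-12D\le\frac{\|S^{-1}\|-12D}{1+1/(6D)}.
\]
\end{lemma}

\begin{proof}
Since $1/q\ge e^{1-q}$ for $q>0$, we have $S'\succeq S^{1/2}YS^{1/2}$, where
\[
Y=\frac1n\sum_ie^{1-\ip{z_i}{Sz_i}}\,z_i\otimes z_i.
\]
A Gaussian integral gives $\E Y=e\,\det(I+2S)^{-1/2}(I+2S)^{-1}$. The eigenvalues $s_j\in(0,1]$ of $S$ sum to $1$. The logarithm of the scalar factor is therefore
\[
\sum_j\big(s_j-\tfrac12\log(1+2s_j)\big)\ge\tfrac13\sum_js_j^2\ge\frac1{3D}.
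\]

In an orthonormal basis, each entry of a summand of $Y$ is dominated by $e$ times the absolute product of two standard Gaussian variables. Bernstein's inequality and a union bound show that all entries of $Y-\E Y$ have modulus at most $1/(18D^2)$, with probability at least $1-\delta$. Then $\|Y-\E Y\|\le1/(18D)$. Since $(I+2S)^{-1}\succeq I/3$, we get
\[
S'\succeq\Big(1+\frac1{6D}\Big)S(I+2S)^{-1}.
\]
Thus $\|S'^{-1}\|\le(\|S^{-1}\|+2)/(1+1/(6D))$, which is the claim.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:calibrated}]
By Appendix~\ref{app:prelim}, with probability at least $1-\delta/3$ the squared norms $\|\cdot\|_N^2$ and $\|\cdot\|_{L^2(\Omega)}^2$ agree on $\Pi_k$ within a factor $2$. Let $S_\ell$ be the frame operator of layer $\ell$ for $\|\cdot\|_N$. The proof of Thm.~\ref{thm:upper}, applied to this norm, shows that $S_0$ has condition number at most $(2k)^Cg_k^2\le e^{C'k}$, except with probability $\delta/3$.

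Rescale the first layer so that $S_0$ has trace $1$. This does not change the later layers, and it gives $\|S_0^{-1}\|\le De^{C'k}$. Each later $S_\ell$ has trace $1$ by calibration.

Given the sample and the earlier layers, the pre-activations of layer $\ell$ are independent centered Gaussian vectors in $\Pi_k$ with covariance $nS_{\ell-1}$. So $S_\ell$ arises from $S_{\ell-1}$ as in Lem.~\ref{lem:white}. Apply that lemma $L$ times, each with failure probability $\delta/(3L)$. For $L=\lceil CkD\rceil$ we obtain
\[
\|S_L^{-1}\|\le12D+De^{C'k}\Big(1+\frac1{6D}\Big)^{-L}\le13D.
\]
Since $\|S_L\|\le1$, its condition number is at most $13D$.

By stability and \eqref{eq:markov}, the norms $\|\cdot\|_N$ and $\|\cdot\|_\cL$ agree on $\Pi_k$ within a factor $(2k)^C$. Hence $\cond(K)\le(2k)^C$, and Lem.~\ref{lem:conv} gives \eqref{eq:conv}. The bound on $\Phi$ follows from $\|\psi_i^L\|_N=1$ and \eqref{eq:markov}.

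For the last assertion, take $k=\lceil C\log(1/\eps)\rceil$ and $\delta=\eps/2$. Replace $\nu$ by $(2k)^C\log(2/\delta)$ independent collocation points, so that the sampled loss is stable at degree $k$ with probability at least $1-\delta$. Since $E_k(u)\le Ce^{-ck}$ on $\cA_\rho$, \eqref{eq:conv} gives error at most $\eps$ after $(2k)^C\log(1/\eps)$ steps.
\end{proof}

\end{document}
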